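# Online Low Rank Matrix Completion with Assumption-Free Regret Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online low-rank matrix completion, each of $M$ users is shown one of $N$ items in each of $T$ rounds. When $T\ll N$, almost all entries of the reward matrix remain unobserved, and existing regret guarantees rest on an assumption about those entries. We ask whether an algorithm can prove that its regret was small *without* such an assumption, and show that it can. Our algorithm SEAL outputs a certificate that bounds its own regret, with high probability, on every bounded reward matrix. If the matrix happens to have rank $r$, the certificate is $\widetilde O(r^{5/2}\sqrt{(1+N/M)T})$. The rank need not be known, and no incoherence or conditioning is required. Conversely, over a wide range of horizons, every matrix with entries in $[-1/4,1/4]$ forces a certificate of size $\Omega(\sqrt{NT/M})$, even from an algorithm that is told the matrix. For fixed rank and $N\ge M$, SEAL is therefore nearly optimal on each such instance. SEAL uses exhaustive search. For rank one, and more generally for users with few distinct preference orders, we give a polynomial-time algorithm.

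## 1 Introduction

Jain and Pal [1] model an interactive recommendation system by an unknown $M\times N$ matrix $P$ of expected rewards. In each round the system shows one item to every user and receives noisy feedback. Treating users separately gives per-user regret $\widetilde O(\sqrt{NT})$, which says nothing when $T\ll N$. Low rank changes this. With enough users and under incoherence conditions, they obtain regret $\widetilde O(T^{2/3})$ for constant rank, and their algorithm OCTAL obtains $\widetilde O(\sqrt T)$ for rank one.

An operator of such a system cannot observe its regret, which is measured against each user's best item. For almost every item, the only reason to think that a user would not have preferred it is the model. The issue already appears in [1], where OCTAL is run on Jester ratings that are far from low rank. Its regret can be reported there because the full matrix is available offline. This suggests our question.

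> *After $T\ll N$ rounds, can a recommender certify that its regret was small, in a way that remains valid if the matrix has no structure at all?*

**Our Techniques and Contributions:** Call an algorithm *honest* if it outputs a number that bounds its regret with high probability on every matrix. Our algorithms use structure to find good items and use random audits to justify them.

- We give a polynomial-time honest algorithm, RELAY. Its certificate is $\widetilde O(\sqrt{k(1+N/M)T})$ if the users follow $k$ preference orders, with $k$ unknown (Theorem 1). Every rank-one matrix has $k\le2$.
- We give an honest algorithm, SEAL, whose certificate is $\widetilde O(r^{5/2}\sqrt{(1+N/M)T})$ on every rank-$r$ matrix. It adapts to the rank, the users' gaps and entrywise model error, and its certificate is always $\widetilde O(\sqrt{NT})$ (Theorem 2).
- We show that honesty turns the worst-case lower bound $\Omega(\sqrt{NT/M})$ of [1] into a lower bound for each individual matrix (Theorem 3).
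- We show that low regret cannot in general be certified after the fact. A known policy can have constant regret while every honest certificate is $\Omega(T)$ (Theorem 4).

**Technical Challenges:** If most users have an overlooked better item, then $M$ random user-item trials find about $M/N$ such pairs. So an audit is affordable. However, it counts *pairs*, whereas regret counts *users*. A few users with many overlooked items look like many users with one each, and Theorem 4 shows that this ambiguity is real. The learner must therefore name the users it has given up on, and be wrong on very few *entries* among the rest. To keep regret low, it must do so while querying only pairs that have survived elimination. These form an irregular pattern rather than a few submatrices. Our main tool, Lemma 1, gives this guarantee on an arbitrary pattern.

### 1.1 Related Works

We know of no earlier honest algorithm with a nontrivial certificate for $T\ll N$.

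Without certificates, near-optimal regret is known for clustered users [2, 3, 4] and under a hott-items assumption [5]. For $k$ distinct rows and random user arrivals, Lu and Zhang [4] attain the optimal rate, which is $\widetilde\Theta(\sqrt{k(1+N/M)T})$ in our normalization. RELAY borrows from [3, 4] the idea of trying a promising item on all users, and from [4] early stopping against a baseline. Its selection and stopping rules are different, and these give the certificate.

For general rank, Jedra et al. [6] prove a bound for incoherent, well-conditioned matrices that corresponds to $\widetilde O(r^{5/4}N^{1/4}\sqrt T)$ when $M=N$. Since a certificate bounds regret, Theorem 2 implies a $\sqrt T$ guarantee at every rank in the model of [1], as asked for there.

Policy certificates were introduced by Dann et al. [7]. Theirs are valid within an assumed tabular or linear model. Honest confidence sets for offline completion in Frobenius norm are studied in [8], and the general question of whether verifying is cheaper than learning in [9]. Partial completion without incoherence [10, 11] controls average error on a large set of entries, which does not exclude one overlooked favourite per user.

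Our proofs adapt the fingerprint-and-container idea of Kleitman and Winston [12], the determinant argument for eluder dimension [13], and moment matching for support-size estimation [14].

## 2 Problem Definition

**Notations:** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $M,N,T\ge2$ and $0<\delta\le1/2$. Put $\lambda=\lceil C_0\log(MNT/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. The notation $\widetilde O$ hides absolute powers of $\lambda$.

The matrix $P\in[-1,1]^{M\times N}$ is unknown and arbitrary. In round $t\in[T]$ the algorithm chooses an item $\pi_i(t)$ for each user $i$. It observes $P_{i\pi_i(t)}$ plus i.i.d. centered $1$-sub-Gaussian noise. With $g_{ij}=\max_{j'}P_{ij'}-P_{ij}$, define

$$\mathsf{Reg}=\frac1M\sum_{t\in[T]}\sum_{i\in[M]}g_{i\pi_i(t)}.$$

Its expectation is the regret studied in [1]. At the end, the algorithm outputs a *certificate* $\mathsf C\ge0$.

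**Definition 1.** An algorithm is *$\delta$-honest* if $\Pr_P(\mathsf{Reg}\le\mathsf C)\ge1-\delta$ for every $P\in[-1,1]^{M\times N}$.

Our algorithms receive only $M,N,T,\delta$. For the analysis, let $\Delta_i$ be the difference between the two largest entries of row $i$, with the convention $1/0=\infty$. Also let

$$\zeta_r=\min\{\|P-L\|_\infty:\operatorname{rank}L\le r\}.$$

## 3 Preliminaries

An event is *negligible* if its probability is at most $(MNT\lambda)^{O(1)}e^{-\Omega(\lambda)}$, with absolute implied constants. Each proof excludes polynomially many negligible events, whose union has probability at most $\delta$ when $C_0$ is large.

A *query* of the pair $(i,j)$ at accuracy $\eta$ shows $j$ to $i$ for $\lceil2\lambda/\eta^2\rceil$ rounds and averages the rewards. We regard the answers for all pairs as a *table* $Y$ drawn in advance. Repeating a query to the same table returns the stored answer. The event $\|Y-P\|_\infty>\eta$ is negligible. Users answer in parallel, so the duration of a batch is determined by its *load*, the largest number of queries assigned to one user.

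**The subroutine.** Algorithm 1 takes a rank guess $\rho\in[2M]$, an accuracy $\epsilon\in[1/(2T),1]$, a tolerance $B>0$, and a set $E$ of at least $N$ pairs. We require that $E$ involve $m>B$ users, each in more than $D/2$ and at most $D$ pairs, where $D\le N$. Set

$$q=\rho\lambda,\quad \eta=\frac{\epsilon}{40q},\quad \tau=6\eta,\quad \Lambda=\frac{|E|}{q\lambda^2N},\quad s=\Big\lceil\frac{8mq}{\Lambda}\Big\rceil,\quad h=\lambda qs.$$

Let $\Gamma$ be the set of multiples of $\eta/(3\rho)$ in $[-2,2]$, so that $|\Gamma|\le e^\lambda$. Let $\mathcal F=\{UV^\top:U\in\Gamma^{M\times\rho},V\in\Gamma^{N\times\rho}\}$.

Each call uses a fresh table $Y$ of accuracy $\eta$. Relative to an estimate $Q$, a pair $e$ is *quiet* if $|Y_e-Q_e|\le3\eta$, and *loud* otherwise. It is a *hit* if $|Y_e-Q_e|>\epsilon/4$.

Split the pairs of $E$ in each column into as few *blocks* as possible of size at most $w=\lceil|E|/N\rceil\le2|E|/N$. There are at most $2N$ blocks.

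**Containers.** Given blocks $\beta_1,\dots,\beta_s$, call a user *light* if it occurs in at most $q^2\lambda^4$ of them. For $z=(z_1,\dots,z_s)\in(\Gamma^{2\rho})^s$, put

$$A_i(z)=\{a\in\Gamma^{2\rho}:|\langle a,z_l\rangle|\le\tau\text{ whenever $i$ has a quiet pair in }\beta_l\}.$$

A vector $b\in\Gamma^{2\rho}$ is *free for $i$* if $|\langle a,b\rangle|>\sqrt q\,\tau$ for some $a\in A_i(z)$. For a block $\beta$, let $W_\beta(z)$ be the set of vectors that are free for at most $\Lambda$ light users of $\beta$. The *container* $K(z)\subseteq E$ consists of:

- all pairs of users who are not light;
- each pair $(i,j)$, with $i$ light and with block $\beta$, for which some $a\in A_i(z)$ and $b\in W_\beta(z)$ satisfy $|\langle a,b\rangle|>q\tau$.

All containers can be computed once the light users have queried their pairs in $\beta_1,\dots,\beta_s$.

> **Algorithm 1: ATTEMPT$(E,\rho,\epsilon,B)$**
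>
> Reject immediately if a batch would have load above $q^3\lambda^6(1+N/B)$.
>
> 1. *Fit.* Query each pair of $E$ independently with probability $p_1=\min\{1,q\lambda^2(m+N)/(\Lambda N)\}$. Find $Q\in\mathcal F$ that makes all these pairs quiet. Reject if there is none.
> 2. *Screen.* Query each pair of $E$ independently with probability $p_2=\min\{1,\lambda/\Lambda\}$. Obtain $E'$ from $E$ by deleting every block in which a loud pair was found.
> 3. *Cover.* Repeat $\lambda$ times:
>    - Query $\lceil4h\lambda^2|E|/B\rceil$ independent uniform pairs of $E$, and list those that are hits in $E'$. If the list has fewer than $s+h$ terms, skip the rest of this repetition.
>    - Let $\beta_1,\dots,\beta_s$ be the blocks of the first $s$ terms. Query the light users' pairs in these blocks.
>    - Find $z$ such that $K(z)$ contains the most of the next $h$ terms. Delete $K(z)$ from $E'$.
> 4. *Audit.* Query each pair of $E'$ independently with probability $\min\{1,\lambda/B\}$. If no hit is found and $|E'|\ge\frac34|E|$, accept and return $(E',Q)$. Otherwise reject.

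**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) It queries only pairs of $E$ and lasts $\widetilde O(\rho^5(1+N/B)/\epsilon^2)$ rounds.*

*(b) For every $P$, the event that it accepts while at least $B$ pairs $e\in E'$ have $|P_e-Q_e|>\epsilon/2$ is negligible.*

*(c) If $\zeta_\rho\le\epsilon/(40\rho\lambda)$, it accepts with probability at least $1/2$.*

The proof is in Appendix A.

**Remark 1 (Why containers).** The hits may be far too rare for random sampling to find them all, or to support refitting $\rho(m+N)$ parameters. A container is described by only $s=\widetilde O(\rho^2N/D)$ vectors. A small sample of hits therefore suffices to select a small set that contains most of the unseen ones.

## 4 RELAY Algorithm

We begin with an efficient algorithm that fits no model. Users try random items, and when someone finds an improvement, everyone tries that item.

Let $\epsilon_\ell=2^{-\ell}$, and let $Y^\ell$ be a table of accuracy $\epsilon_\ell/4$. A query to $Y^\ell$ takes $n_\ell=32\lambda4^\ell$ rounds. Each user has a current item $\pi(i)$, initially item 1. In phase $\ell$, write $\theta_i=Y^\ell_{i\pi(i)}$, and call $(i,j)$ *improving* if $Y^\ell_{ij}>\theta_i+\epsilon_\ell/2$.

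To *test* $(i,j)$, query $Y^0_{ij},\dots,Y^\ell_{ij}$ in order, and abandon the test as soon as some $Y^u_{ij}<\theta_i-\epsilon_u$. Tests run in parallel periods of $2n_\ell$ rounds, with at most one test per user per period. All spare rounds go to $\pi(i)$.

> **Algorithm 2: RELAY**
>
> For $\ell=0,1,\dots$, until time runs out, query every $\theta_i$. Then, for $n=1,2,\dots$:
>
> 1. Set $B=\sqrt{nMN/T}/\epsilon_\ell$. Test each pair independently with probability $\min\{1,\lambda/B\}$.
> 2. If no improving pair is found, set $B_\ell=B$ and end the phase.
> 3. Choose uniformly one of the improving pairs found, and test its item $j$ on all users. Set $\pi(i)=j$ for each user whose test is completed with $Y^\ell_{ij}>\theta_i$.
>
> Output $\mathsf C=\sum_\ell\epsilon_\ell(6t_\ell+3B_\ell T/M)$. Here $t_\ell$ is the length of phase $\ell$, counting an interrupted period in full, and $B_\ell=0$ for the unfinished phase.

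**Theorem 1.** *RELAY is $\delta$-honest and runs in polynomial time. Suppose there are $k$ orderings of the items such that each row of $P$ is non-increasing along one of them. Then, with probability at least $1-\delta$,*

$$\mathsf C=\widetilde O\Big(\sqrt{k(1+N/M)T}\Big).$$

The proof is in Appendix B.

**Remark 2 (Rank one).** As observed in [1], the rows of $uv^\top$ follow either the order of $v$ or its reverse. Thus RELAY certifies regret $\widetilde O(\sqrt T)$ on every rank-one matrix once $M\ge N$. It needs no local incoherence and no balance between the two classes of users.

## 5 SEAL Algorithm

Already at rank two, every user can have a different favourite. SEAL (Self-certifying Elimination with Audited Low-rank fits) handles all ranks.

**Algorithm Overview:** Each user keeps an active set $G_i$, initially $[N]$. A user who is not answering a query is shown any item of $G_i$. A user is *live* if $|G_i|\ge2$ and the user has not been retired. Each phase estimates the active entries of live users and eliminates poor items. The rank guess increases until an audit is passed, direct measurement becomes affordable, or the remaining users are few enough to retire. The counter $B_\ell$ records how many users the phase may have failed.

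> **Algorithm 3: SEAL**
>
> For $\ell=0,\dots,\lceil\log_2T\rceil$, with $\epsilon_\ell=2^{-\ell}$, until time runs out:
>
> 1. Let $m_\ell$ be the number of live users and set $B_\ell=0$. Mark as *open* all pairs $(i,j)$ with $i$ live and $j\in G_i$.
> 2. For $D=N,N/2,N/4,\dots$ with $D\ge1$, repeat the following *pass* while some user has more than $D/2$ open pairs. Let $m$ be the number of these users and $E$ their open pairs. For $\rho=1,2,4,\dots$, set $B=\rho^{5/2}\sqrt{MN/T}/\epsilon_\ell$ and try (a), (b), (c) in order. End the pass at the first success.
>    - (a) If $m\le B$, retire these users, close $E$, and add $m$ to $B_\ell$.
>    - (b) If $D\le2\rho^5(1+N/B)$, query all of $E$ at accuracy $\epsilon_\ell/2$, record the answers in $\widehat P$, and close $E$.
>    - (c) Run ATTEMPT$(E,\rho,\epsilon_\ell,B)$ up to $\lambda$ times. If a run accepts, set $\widehat P=Q$ on $E'$, close $E'$, and add $B$ to $B_\ell$.
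> 3. For each live user, keep in $G_i$ only the items with $\widehat P_{ij}\ge\max_{j'\in G_i}\widehat P_{ij'}-\epsilon_\ell$.
>
> With $t_\ell$ the number of rounds spent in phase $\ell$, output
> $$\mathsf C=2+\frac4M\sum_\ell\epsilon_\ell\,(m_\ell t_\ell+B_\ell T).$$

**Theorem 2.** *SEAL is $\delta$-honest, and it always outputs $\mathsf C=\widetilde O(\sqrt{NT})$. For every $P\in[-1,1]^{M\times N}$, with probability at least $1-\delta$,*

$$\mathsf C=\widetilde O\left(\min_{r\ge1}\left[r^{5/2}\sqrt{\frac{NT}{M}}+\frac1M\sum_{i\in[M]}\min\Big\{\frac{r^5}{\Delta_i},\,r^{5/2}\sqrt T\Big\}+r\zeta_rT\right]\right).$$

*In particular, this bound is $\widetilde O(r^{5/2}\sqrt{(1+N/M)T})$ if $P$ has rank at most $r$.*

**Remark 3 (Computation).** The searches for $Q$ and $z$ in Algorithm 1 take exponential time. Honesty depends only on the audit, so it survives if these searches are replaced by heuristics. The low-rank bound on the size of the certificate need not survive.

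We next show that the first term is unavoidable on each instance.

**Theorem 3.** *Let the noise be standard Gaussian, let $N\ge40$ and $N/M\le T\le10^{-6}MN$, and let $P$ be any matrix with $\|P\|_\infty\le1/4$. Every $\frac1{10}$-honest algorithm satisfies*

$$\Pr_P\Big(\mathsf C\ge\tfrac1{80}\sqrt{NT/M}\Big)\ge\tfrac12.$$

*The algorithm may depend on $P$, and honesty is needed only on matrices that differ from $P$ in at most one column.*

Together, Theorems 2 and 3 determine the price of a certificate.

**Corollary 1.** *Fix $r$. In the setting of Theorem 3, suppose that $P$ has rank at most $r$, and that either $N\ge M$ or $\min_i\Delta_i\ge\sqrt{M/(NT)}$. Then the smallest median certificate on $P$ among $\frac1{10}$-honest algorithms is $\widetilde\Theta(\sqrt{NT/M})$. SEAL attains it up to logarithmic factors.*

Finally, a regret guarantee alone does not yield a certificate.

**Theorem 4.** *Let $d\ge1$ and $k\ge2$ be integers with $N-1\ge20\,dkTM^{1/(d+1)}$. There is a random matrix, each of whose rows equals $(\frac12,0,\dots,0)$ with probability at least $1-2^d/k$, on which every $\frac1{10}$-honest algorithm outputs $\mathsf C\ge T/20$ with probability at least $2/5$. This holds even without noise.*

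**Remark 4.** Take $M=N=T^3$, $d=3$ and $k=8T$, with $T$ large. Always recommending item 1 has expected regret at most $1/2$, yet every honest certificate is $\Omega(T)$ with constant probability. In particular, $\zeta_r$ in Theorem 2 cannot be replaced by a model error averaged over users.

Theorems 2–4 are proved in Appendix C.

## 6 Conclusions

A recommender can exploit low rank without asking its operator to trust that assumption. With $M\ge N$ users and constant rank, regret $\widetilde O(\sqrt T)$ can be achieved and certified, although each user sees very little of the catalogue.

Two questions remain. We do not have a polynomial-time algorithm with this certificate at general rank. We also do not claim that the factor $r^{5/2}$ is optimal, and our logarithmic factors are large.

## A Missing Proofs in Section 3

The first two lemmas are standard.

**Lemma 2.** *If $\zeta_\rho\le\eta$, then some $L'\in\mathcal F$ satisfies $\|P-L'\|_\infty\le2\eta$.*

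*Proof.* Take $L$ of rank at most $\rho$ within $\eta$ of $P$, so that $\|L\|_\infty\le2$. Among its columns choose a basis of maximum volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. After padding with zeros, $L=UV^\top$ with $\rho$ columns in each factor, $\|U\|_\infty\le2$ and $\|V\|_\infty\le1$. Rounding both factors toward zero to $\Gamma$ changes each entry of the product by at most $3\rho\cdot\eta/(3\rho)=\eta$. ∎

**Lemma 3.** *Let $\theta\ge\eta$. There are no vectors $a_1,b_1,\dots,a_q,b_q\in\Gamma^{2\rho}$ such that $|\langle a_k,b_l\rangle|\le\theta$ for all $l<k$ and $|\langle a_k,b_k\rangle|>\sqrt q\,\theta$ for all $k$.*

*Proof.* Suppose they exist. Each has squared norm at most $8\rho$. Put $\Sigma_k=\frac{\theta^2}{8\rho}I+\sum_{l<k}b_lb_l^\top$. Then $a_k^\top\Sigma_ka_k\le q\theta^2$, so Cauchy–Schwarz gives $b_k^\top\Sigma_k^{-1}b_k>1$. Hence $\det\Sigma_{k+1}>2\det\Sigma_k$, and

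$$2^{\rho\lambda}<\frac{\det\Sigma_{q+1}}{\det\Sigma_1}\le\Big(1+\frac{64q\rho^2}{\eta^2}\Big)^{2\rho}.$$

This gives $2^\lambda\le(MT\lambda)^{O(1)}$, which is false for large $C_0$. ∎

**Lemma 4 (Containers are small).** *Every container has at most $38|E|/\lambda^2$ pairs.*

*Proof.* Since $mD/2<|E|\le mN$, we have

$$s\le\frac{9q^2\lambda^2mN}{|E|}\le\frac{18q^2\lambda^2N}{D},\qquad sw\le18q^2\lambda^2m.\tag{1}$$

So at most $18m/\lambda^2$ users are not light, and they have at most $36|E|/\lambda^2$ pairs.

Fix a block $\beta$, and consider the light users whose pair in $\beta$ lies in $K(z)$. Choose one, $i_1$, with witnesses $a_1\in A_{i_1}(z)$ and $b_1\in W_\beta(z)$. Cross out the light users of $\beta$ for whom $b_1$ is free. There are at most $\Lambda$ of them, and they include $i_1$. Repeat with the remaining users.

The witnesses satisfy $|\langle a_k,b_l\rangle|\le\sqrt q\,\tau$ for $l<k$, and $|\langle a_k,b_k\rangle|>q\tau$. By Lemma 3 with $\theta=\sqrt q\,\tau$, the process ends before $q$ choices. Light users therefore contribute at most $2N\cdot q\Lambda=2|E|/\lambda^2$ pairs. ∎

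**Lemma 5 (Some container catches most hits).** *Fix $Y$ and $Q\in\mathcal F$, and suppose that $\|Y-L'\|_\infty\le3\eta$ for some $L'\in\mathcal F$. Let $F\subseteq E$ be a nonempty set of hits, each lying in a block with at most $\Lambda/2$ loud pairs. Let $\beta_1,\dots,\beta_s$ be the blocks of $s$ independent uniform elements of $F$. Then $\mathbb E\max_z|F\cap K(z)|\ge\frac34|F|$.*

*Proof.* Concatenate the factors of $L'$ and $-Q$ to write $L'_{ij}-Q_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\Gamma^{2\rho}$. A quiet pair has $|\langle a_i,b_j\rangle|\le\tau$. A hit has $|\langle a_i,b_j\rangle|>10q\eta-3\eta>q\tau$.

Draw one more independent uniform element $(i,j)$ of $F$, with block $\beta_{s+1}$. For $t\le s+1$, let $z_t^*$ be the vector $b_{j'}$ of the column $j'$ containing $\beta_t$. Put $z^*=(z_1^*,\dots,z_s^*)$. For every user $u$, light or not, define $A_u^t$ as $A_u(z^*)$ using only the first $t$ blocks.

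Let $Z_t$ count the users $u$ that have a quiet pair in $\beta_t$ and satisfy $|\langle a,z_t^*\rangle|>\sqrt q\,\tau$ for some $a\in A_u^{t-1}$. A user counted $q$ times would contradict Lemma 3 with $\theta=\tau$. Hence $\sum_{t\le s+1}Z_t\le mq$.

The blocks are i.i.d. and the sets $A_u^t$ decrease with $t$, so $\mathbb EZ_t$ is non-increasing. It follows that

$$\mathbb EZ_{s+1}\le\frac{mq}{s+1}\le\frac\Lambda8.$$

By Markov's inequality, $Z_{s+1}\le\Lambda/2$ with probability at least $3/4$. In that case $b_j$ is free for at most $\Lambda/2$ users with a quiet pair in $\beta_{s+1}$. This block has at most $\Lambda/2$ other users, so $b_j\in W_{\beta_{s+1}}(z^*)$. Also $a_i\in A_i(z^*)$ and $|\langle a_i,b_j\rangle|>q\tau$. Thus $(i,j)\in K(z^*)$, whether or not $i$ is light. ∎

*Proof of Lemma 1.* **(a)** There are at most $2\lambda+3$ batches. Each has load at most $q^3\lambda^6(1+N/B)$, and a query takes $O(q^2\lambda/\epsilon^2)$ rounds.

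**(b)** Condition on a table with $\|Y-P\|_\infty\le\eta$. Every pair with $|P_e-Q_e|>\epsilon/2$ is then a hit. If $E'$ has at least $B$ hits, the audit misses all of them with probability at most $e^{-\lambda}$.

**(c)** Condition on such a table again. Lemma 2 gives $L'\in\mathcal F$ with $\|Y-L'\|_\infty\le3\eta$. We analyze the algorithm without its load limit, and check the limit last.

*Fit.* The matrix $L'$ is feasible, so Step 1 finds some $Q$. On the $m$ users of $E$ there are at most $e^{q(m+N)}$ candidates. A candidate with more than $2\Lambda N/\lambda^2$ loud pairs in $E$ survives the sample with probability at most $e^{-2q(m+N)}$. So, outside a negligible event, $Q$ has at most $2\Lambda N/\lambda^2$ loud pairs in $E$.

*Screen.* A block with more than $\Lambda/2$ loud pairs survives with probability at most $e^{-\lambda/2}$. We may thus assume that none survives. The expected number of deleted pairs is at most

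$$w\cdot\frac\lambda\Lambda\cdot\frac{2\Lambda N}{\lambda^2}\le\frac{4|E|}{\lambda}.$$

More than $|E|/8$ pairs are therefore deleted with probability at most $32/\lambda$.

*Cover.* By Lemma 4, Step 3 deletes at most $38|E|/\lambda\le|E|/8$ pairs in total. Let $F$ be the set of hits in $E'$ at the start of a repetition, and suppose that $|F|\ge B/\lambda^2$. The expected length of the list is at least $4h\ge2(s+h)$. By a Chernoff bound, the repetition is skipped with probability at most $1/4$.

Given its length, the list consists of independent uniform elements of $F$. Its first $s$ terms determine at most $|\Gamma|^{2\rho s}\le e^{2qs}$ containers. By Hoeffding's inequality, the next $h$ terms estimate every fraction $|F\cap K(z)|/|F|$ to within $1/16$, except with probability $2e^{2qs-h/128}\le1/8$. When they do, the chosen container captures a fraction within $1/8$ of the best. By Lemma 5, the expected fraction of $F$ that survives the repetition is at most

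$$\tfrac14+\tfrac18+\tfrac18+\tfrac14=\tfrac34.$$

Thus the nonnegative integer $|F|\mathbf 1\{|F|\ge B/\lambda^2\}$ contracts in expectation by a factor $3/4$ in each repetition. Except with probability $MN(3/4)^\lambda$, fewer than $B/\lambda^2$ hits remain after Step 3. The audit then finds one with probability at most $1/\lambda$.

*Loads.* In Steps 1 and 2, a user expects at most $p_1D\le2q^2\lambda^4(1+N/B)$ queries, because $p_2\le p_1$ and $m>B$. By (1), a user expects at most $72q^3\lambda^5N/B+1$ queries in each random batch of Step 3. The block queries have load at most $q^2\lambda^4$. In Step 4 a user expects at most $\lambda N/B$ queries. Each of these is at most one sixth of the limit, so by a Chernoff bound exceeding the limit is negligible.

The total probability of rejection is $O(1/\lambda)$ plus negligible terms, which is below $1/2$ for large $C_0$. ∎

## B Missing Proofs in Section 4

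*Proof of Theorem 1.* A completed phase $\ell$ lasts at least $n_\ell$ rounds, so there are $O(\log T)$ phases. Every iteration that does not end a phase uses at least one round. The running time is therefore polynomial.

Condition on all tables being accurate. A test abandoned at stage $u$ has $Y^\ell_{ij}\le Y^u_{ij}+\epsilon_u/2<\theta_i$. So abandoning a test never hides an improving pair or prevents a switch.

**Honesty.** If an iteration starts with at least $B$ improving pairs, it finds none with probability at most $e^{-\lambda}$. Outside a negligible event, fewer than $B_\ell$ users therefore have an improving pair at the end of a completed phase $\ell$.

A user without an improving pair at the end of phase $\ell$ has $g_{i\pi(i)}\le\epsilon_\ell$. During any later phase $u$, the value $\theta_i$ never decreases, so $P_{i\pi(i)}$ drops by at most $\epsilon_u/2$. The user's gap thus stays below $\frac32\epsilon_\ell=3\epsilon_{\ell+1}$ from then on. Also, all gaps are at most $3\epsilon_0$.

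Consider the first phase $\ell$, if any, at whose end a given user has an improving pair. The user's current item costs at most $3\epsilon_u$ per round in each phase $u\le\ell$, and at most $3\epsilon_\ell T$ in total afterwards. Averaging over users, current items cost at most $\sum_\ell3\epsilon_\ell(t_\ell+B_\ell T/M)$.

A test reaches stage $u\ge1$ only if $P_{i\pi(i)}-P_{ij}\le\frac32\epsilon_{u-1}=3\epsilon_u$. The bound $3\epsilon_u$ also holds at stage 0. So a test costs at most $\sum_{u\le\ell}3\epsilon_un_u\le6\epsilon_\ell n_\ell$ more than the current item. This is $3\epsilon_\ell$ per round of its period. Adding the two costs gives $\mathsf{Reg}\le\mathsf C$.

**Size of the certificate.** Within a phase, the set $H$ of improving pairs only shrinks. Assign each user to one of the $k$ orders, and split $H$ into $H_1,\dots,H_k$ accordingly. Given that Step 3 is reached, the chosen pair $(i,j)$ is uniform in $H$, by symmetry.

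Suppose that $(i',j')$ lies in the same part, and that $j$ is ranked at least as high as $j'$. After Step 3,

$$\theta_{i'}\ge Y^\ell_{i'j}\ge Y^\ell_{i'j'}-\epsilon_\ell/2,$$

so $(i',j')$ leaves $H$. The expected number of pairs removed is therefore at least $\sum_a|H_a|^2/(2|H|)\ge|H|/(2k)$. Hence a phase has more than $2k\lambda+1$ iterations with probability at most $MNe^{-\lambda}$.

Outside a negligible event, each iteration has load $O(\lambda+\lambda N/B)$. Summing over iterations gives

$$t_\ell=\widetilde O\Big(\frac{k}{\epsilon_\ell^2}+\frac{\sqrt{kNT/M}}{\epsilon_\ell}\Big),\qquad \frac{\epsilon_\ell B_\ell T}{M}=\widetilde O\big(\sqrt{kNT/M}\big).$$

Moreover $t_\ell\le T+2n_\ell=\widetilde O(T)$, since reaching phase $\ell\ge1$ requires $n_{\ell-1}\le T$. The theorem follows from $\min\{k/\epsilon,\epsilon T\}\le\sqrt{kT}$. ∎

## C Missing Proofs in Section 5

*Proof of Theorem 2.* **The algorithm is well defined.** While a value $D$ is being processed, every user has at most $D$ open pairs. If rule (c) is reached, then $m>B$ and $|E|>mD/2>N$, as Algorithm 1 requires.

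If $\rho^5\ge M$ and rule (a) fails, then $B<M\le\rho^5$, so rule (b) applies. Thus every pass ends, and always $\rho^5<32M$.

An accepted attempt leaves at most $mD/4$ pairs of $E$ open. It therefore at least halves the number of users with more than $D/2$ open pairs. So each phase has $O(\log M\log N)$ passes, and a completed phase closes every pair.

**Honesty.** Say that a user is *lost* in phase $\ell$ if it is retired in that phase, or if one of its pairs is closed with an estimate whose error exceeds $\epsilon_\ell/2$. By Lemma 1(b) and the accuracy of direct queries, at most $B_\ell$ users are lost in phase $\ell$, outside a negligible event.

We claim that if user $i$ is not lost before phase $\ell$, then at the start of that phase $G_i$ contains a best item, and all its items have gap at most $4\epsilon_\ell$. This is clear for $\ell=0$. With errors at most $\epsilon_\ell/2$, Step 3 keeps a best item and keeps only items of gap at most $2\epsilon_\ell=4\epsilon_{\ell+1}$. The claim follows by induction.

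Before being lost, a user thus incurs at most $4\epsilon_\ell$ per round of phase $\ell$ if live, and nothing otherwise. A user first lost in phase $\ell$ incurs at most $4\epsilon_\ell T$ from the start of that phase onward, because active sets only shrink. After the last phase, a user who was never lost incurs at most $2/T$ per round. Summing gives $\mathsf{Reg}\le\mathsf C$.

**The bound $\widetilde O(\sqrt{NT})$.** Attempts are made only when $\rho^5(1+N/B)<N$. By Lemma 1(a), each lasts $\widetilde O(N/\epsilon_\ell^2)$ rounds, as does rule (b). Hence

$$\epsilon_\ell t_\ell=\widetilde O(\min\{N/\epsilon_\ell,\epsilon_\ell T\})=\widetilde O(\sqrt{NT}).$$

Each increment of $B_\ell$ is at most $B\le\sqrt{32M}\sqrt{MN/T}/\epsilon_\ell$. So $\epsilon_\ell B_\ell T/M=\widetilde O(\sqrt{NT})$ as well.

**The low-rank bound.** Fix the minimizing $r$, and let $\rho^*\in[r,2r)$ be a power of two. Call phase $\ell$ *early* if $\epsilon_\ell\ge40\rho^*\lambda\zeta_r$.

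Each increment of $B_\ell$ is at most $M$. A phase that is not early therefore contributes $\widetilde O(\epsilon_\ell T)=\widetilde O(r\zeta_rT)$ to $\mathsf C$.

In an early phase, Lemma 1(c) shows that a pass continues beyond $\rho^*$ with probability at most $2^{-\lambda}$. Outside a negligible event, Lemma 1(a) and rule (b) then give

$$\frac{\epsilon_\ell B_\ell T}{M}=\widetilde O\big(r^{5/2}\sqrt{NT/M}\big),\qquad t_\ell=\widetilde O\Big(\frac{r^5}{\epsilon_\ell^2}+\frac{r^{5/2}\sqrt{NT/M}}{\epsilon_\ell}\Big).\tag{2}$$

It remains to bound $\epsilon_\ell m_\ell t_\ell/M$ for an early phase. All preceding phases are early too. Users lost in those phases contribute at most $\sum_{u<\ell}\epsilon_uB_uT/M$, which (2) controls. Any other live user has at least two items of gap at most $4\epsilon_\ell$, so $\Delta_i\le4\epsilon_\ell$. For this user, (2) and $t_\ell\le T$ give

$$\epsilon_\ell t_\ell=\widetilde O\Big(r^{5/2}\sqrt{NT/M}+\min\{r^5/\epsilon_\ell,\ \epsilon_\ell T\}\Big).$$

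The minimum is at most $\min\{4r^5/\Delta_i,\ r^{5/2}\sqrt T\}$. Average over users and sum over the $O(\log T)$ phases. The additive constant 2 is absorbed because $\Delta_i\le2$. ∎

*Proof of Theorem 3.* Put $\gamma=\frac1{20}\sqrt{N/(MT)}$ and $R=\gamma T/4=\frac1{80}\sqrt{NT/M}$. The hypotheses give $\gamma\le1/20$ and $M\gamma\ge50$.

Suppose that $\Pr_P(\mathsf C<R)>1/2$. Halt the algorithm just before any round that would bring its regret, computed with respect to $P$, above $R$. Let $n_{ij}$ count the recommendations of $j$ to $i$ in this stopped run, so that $\sum_{i,j}n_{ij}g_{ij}\le MR$. By honesty on $P$, the event $\mathcal S$ that the run is not halted and $\mathsf C<R$ has probability greater than $0.4$.

Let $c_{ij}=\max\{g_{ij},\gamma\}\le1/2$. Draw a uniform column $J$, and then independent $\xi_i\sim\mathrm{Bernoulli}(\gamma/c_{iJ})$. Obtain $P'$ from $P$ by adding $\xi_i(g_{iJ}+c_{iJ})$ to entry $(i,J)$ for each $i$. Then $\|P'\|_\infty\le3/4$.

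By the chain rule for relative entropy, the laws of the stopped run satisfy

$$\mathbb E_{J,\xi}\,\mathrm{KL}(\Pr\nolimits_P\|\Pr\nolimits_{P'})\le\frac{2\gamma}{N}\sum_{i,j}\mathbb E_P[n_{ij}]\,c_{ij}\le\frac{2\gamma M}{N}(R+\gamma T)=\frac1{160}.$$

By Pinsker's and Jensen's inequalities, their average total variation distance is below $0.06$.

Now generate the run under $P$, independently of $(J,\xi)$. Given $J$, the sum $\sum_i\xi_ic_{iJ}$ has mean $M\gamma$ and variance at most $M\gamma/2$. By Chebyshev's inequality, it is below $M\gamma/2$ with probability at most $0.04$. The sum $\sum_i\xi_ic_{iJ}n_{iJ}$ has mean at most $\gamma MT/N$. By Markov's inequality, it exceeds $\gamma MT/4$ with probability at most $0.1$.

So, with probability greater than $0.26$, the event $\mathcal S$ occurs and the regret computed with respect to $P'$ is at least

$$\frac1M\sum_i\xi_ic_{iJ}(T-n_{iJ})\ge\frac{\gamma T}4=R>\mathsf C.$$

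When the run is generated under $P'$, this event has probability greater than $0.2$, on average over $P'$. This contradicts honesty on some $P'$. ∎

*Proof of Theorem 4.* Lagrange interpolation at $0,k,\dots,dk$ gives weights

$$c_l=\prod_{0\le a\le d,\ a\ne l}\frac{1/k-a}{l-a}$$

such that $f(1)=\sum_{l=0}^dc_lf(lk)$ for every polynomial $f$ of degree at most $d$. Here $c_0>0$, and $|c_l|\le\binom dl/k$ for $l\ge1$. Write $c_l^\pm$ for positive and negative parts, and let $Z=\sum_lc_l^+=1+\sum_lc_l^-$.

Let $\nu_0$ put mass $c_l^+/Z$ at $lk$. Let $\nu_1$ put mass $1/Z$ at $1$ and mass $c_l^-/Z$ at $lk$. These distributions have the same first $d$ moments. Moreover, $\nu_0$ puts mass at most $2^d/k$ away from zero, and $\nu_1$ is supported on $[1,dk]$.

For either distribution, generate the rows of the matrix independently as follows. Draw $x$ from the distribution and put $y=x/(N-1)$. The first entry is $1/2$, and the other entries are independent $\mathrm{Bernoulli}(y)$. The matrix in the theorem is the one generated from $\nu_0$.

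Given $y$, a user's answers on successive new items other than item 1 are i.i.d. $\mathrm{Bernoulli}(y)$, however those items are chosen. The whole run can therefore be simulated from $M$ independent strings in $\{0,1\}^T$. A string with $a$ ones has probability $\mathbb E[y^a(1-y)^{T-a}]$. Summed over all strings, the absolute values of the coefficients of $y^l$ in these polynomials total $2^l\binom Tl$.

Put $\alpha=2Tdk/(N-1)\le\frac1{10}M^{-1/(d+1)}$. The terms with $l\le d$ agree under the two distributions. Hence the total variation distance between the two runs is at most

$$\frac M2\sum_{l>d}\alpha^l\le M\alpha^{d+1}\le0.01.$$

Under $\nu_1$, a user has an entry equal to 1 with probability at least $1-1/e$, and is shown one with probability at most $Tdk/(N-1)\le1/20$. So each user incurs regret at least $T/2$ with probability greater than $0.58$. It follows that at least a tenth of the users do so with probability greater than $(0.58-0.1)/0.9>0.53$, and then $\mathsf{Reg}\ge T/20$.

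By honesty, $\mathsf C\ge T/20$ has probability greater than $0.43$ under $\nu_1$. It therefore has probability greater than $0.42$ under $\nu_0$. ∎
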